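# The Minimax Exponent for Learning Holomorphic Operators on Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded holomorphic operator from a Banach space into a Hilbert space, given samples corrupted by Gaussian white noise. We introduce a linear-geometric quantity, the *ellipsoidal width*, which governs this problem without any parametrization of the inputs. Let the inputs range over a convex compact set $K$, and assume that either the space has nontrivial type or $K$ admits a stable linear discretization of some algebraic order. If $r$ is the decay exponent of the widths and $t$ is the output smoothness, then the minimax exponent of the mean squared error, in the worst case over designs on $K$, is exactly $2\kappa/(2\kappa+1)$ with $\kappa=\min\{r,t\}$. This holds for every $r\in[0,\infty]$, so under these assumptions it characterizes when holomorphy breaks the curse of sample complexity. In general, $r$ is neither the Kolmogorov width exponent of $K$ nor that of its linear images in Hilbert space. For a fixed sub-Gaussian design, we prove the same formula with an exponent determined by the covariance, provided that exponent exceeds $1/2$. One linear estimator attains both rates without knowing the design.

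**Keywords:** operator learning, holomorphic operators, minimax estimation, widths, summing operators, random polynomials

## 1. Introduction

Solution operators of many partial differential equations depend holomorphically on their data. This is the main known reason why such operators can be learned at algebraic rates although their inputs are infinite-dimensional.

Let $\mathcal X$ be a real Banach space and $\mathcal Y$ a separable real Hilbert space. We observe
$$
X_i\overset{\rm i.i.d.}{\sim}\gamma,\qquad Y_i=G_0(X_i)+\sigma W_i,\qquad i=1,\dots,n,\tag{1.1}
$$
where $\sigma>0$ and the $W_i$ are independent Gaussian white noises on $\mathcal Y$, independent of the inputs. The unknown $G_0$ belongs to the class $\mathcal H^t(\mathcal O,L)$ of maps that are holomorphic on an open set $\mathcal O\subset\mathcal X_{\mathbb C}$ and bounded there by $L$ in an output norm of smoothness $t$ (Definition 2.1).

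Hoang, Wang and Zech [10] found the minimax exponent when $\gamma$ is uniform on a cube with side lengths of order $j^{-s}$, $s>1$, and the operators are bounded on an $\ell^1$-neighbourhood of the cube. In that geometry, affine operators are already as hard to learn as holomorphic ones. They left open the rate when boundedness is imposed on a Hilbert space neighbourhood.

In applications, the equation dictates the norm and the data dictate the set of inputs. Neither need resemble $\ell^1$ or a cube. We therefore ask:

> Which property of the inputs, relative to the norm in which the operator is holomorphic, determines how many samples are needed?

### 1.1 Main Results

Write
$$
R_n(\gamma)=\inf_{\widehat G}\ \sup_{G_0\in\mathcal H^t(\mathcal O,L)}\mathbb E_{G_0}\|\widehat G-G_0\|^2_{L^2(\gamma,\mathcal Y)},\qquad R_n(K)=\sup_{\gamma(K)=1}R_n(\gamma).
$$
The *decay exponent* of a bounded nonnegative sequence is $\operatorname{ex}(a_N)=\sup\{b\ge0:a_N=O(N^{-b})\}$.

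**Ellipsoidal widths.** Let $B$ be the closed unit ball of $\mathcal X$. A *thin ellipsoid* is a set
$$
\mathcal E=\Big\{\sum_{j=1}^k u_jz_j:\sum_j u_j^2\le1\Big\},\qquad\text{where }z_j\in\mathcal X,\quad \sum_{j=1}^k\|z_j\|^2\le1 .
$$
The number $k$ of generators is finite but arbitrary. For compact $K\subset\mathcal X$, define
$$
w_N(K)=\inf\big\{\varepsilon>0:\ K\subset V+\varepsilon(B+\sqrt N\,\mathcal E),\ \dim V\le N,\ \mathcal E\text{ thin}\big\},\tag{1.2}
$$
where $V$ is a linear subspace, and put $r(K)=\operatorname{ex}(w_N(K))$. Omitting the ellipsoid gives the Kolmogorov width $d_N(K)\ge w_N(K)$.

**Assumption 1.1.** At least one of the following holds.

- **(T)** $\mathcal X$ has Rademacher type $p$ for some $p>1$.
- **(D)** There are uniformly bounded linear operators $T_D:\mathcal X\to\mathcal X$ of rank at most $D$ such that $\sup_{x\in K}\|x-T_Dx\|=O(D^{-b})$ for some $b>0$.

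Condition (T) places no restriction on $K$. It covers all uniformly convex spaces, including $L^p$ and $W^{k,p}$ for $1<p<\infty$. Condition (D) covers, for example, Hölder balls in $L^1$ or $L^\infty$ on the torus. Neither $p$ nor $b$ appears in the following formula.

**Theorem 1.2 (Convex sets of inputs).** *Let $K\subset\mathcal X$ be nonempty, convex and compact, let $\mathcal O\supset K$ be open and bounded, and suppose that Assumption 1.1 holds. With $\kappa=\min\{r(K),t\}$,*
$$
\operatorname{ex}\big(R_n(K)\big)=\frac{2\kappa}{2\kappa+1}.
$$
*In particular, $R_n(K)$ decays algebraically if and only if $w_N(K)$ does. If moreover $w_N(K)=N^{-r+o(1)}$ with $r<\infty$, then $R_n(K)=n^{-2\kappa/(2\kappa+1)+o(1)}$.*

Proposition 6.1 computes $r(K)$ for polynomially weighted $\ell^u$-balls in $\ell^p$, and hence for the corresponding Besov balls. For $p<2$, it can exceed the exponent at which subspaces approximate the inputs themselves. For $p>2$, it can be smaller than the Kolmogorov width exponent of every linear image of $K$ in Hilbert space.

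**A fixed design.** Call $\gamma$ *sub-Gaussian* if $X\sim\gamma$ satisfies $\mathbb E\|X\|^2<\infty$ and, for some constant $C$,
$$
\mathbb E\exp f(X-\mathbb EX)\le\exp\big(C\operatorname{Var}f(X)\big),\qquad f\in\mathcal X^*.
$$
Examples are Gaussian measures and the laws of mean-square convergent series $\sum_j y_j\psi_j$ with independent $y_j$ uniform on $[-1,1]$. Define the worst principal component error by
$$
h_N(\gamma)^2=\sup_{\|q:\mathcal X\to\ell^2\|\le1}\ \sum_{j>N}\lambda_j\big(\operatorname{Cov}(qX)\big),\qquad r(\gamma)=\operatorname{ex}(h_N(\gamma)).
$$

**Theorem 1.3 (Sub-Gaussian designs).** *Let $\mathcal X$ be separable and $\gamma$ sub-Gaussian with $r(\gamma)>1/2$. Suppose that $\mathcal O$ contains the $\rho$-neighbourhood of $\operatorname{supp}\gamma$ for some $\rho>0$, and that $\sup_{z\in\mathcal O}\|\operatorname{Im}z\|<\infty$. With $\kappa=\min\{r(\gamma),t\}$,*
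$$
\operatorname{ex}\big(R_n(\gamma)\big)=\frac{2\kappa}{2\kappa+1}.
$$
*If moreover $h_N(\gamma)=N^{-r+o(1)}$ with $r<\infty$, then $R_n(\gamma)=n^{-2\kappa/(2\kappa+1)+o(1)}$.*

Both exponents are attained by the estimator of Section 5. It is linear in the responses and depends only on $\mathcal O,L,t,\sigma$ and the output basis. Theorem 1.3 also answers the question of [10] for neighbourhoods with bounded imaginary parts (Section 6).

### 1.2 Related Literature

**Approximation of holomorphic maps.** Cohen, DeVore and Schwab [5] derived dimension-independent polynomial rates from the summability of an input expansion. Herrmann, Schwab and Zech [9] obtained such rates for operator surrogates. Adcock, Dexter and Moraga [1] proved noise-free lower bounds for parametrized classes.

Cohen and DeVore [4] showed that holomorphic maps preserve Kolmogorov width exponents up to a loss of one. Li and Zhang [14] reduced this to an arbitrarily small loss. Lemma 2.3 uses their localized Taylor expansion over dyadic blocks. Our blocks are controlled by a summing norm and need not have small dimension. This is what allows us to pass the Kolmogorov exponent and reach a matching lower bound.

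**Statistical theory.** Reinhardt, Wang and Zech [17] proved algebraic upper bounds in model (1.1) for Hilbert space inputs. The closest matching lower bounds are those of [10]. The survey [3] discusses the problem of sharp rates under noise. We are not aware of an earlier determination of the minimax exponent for general convex input sets or general sub-Gaussian designs.

**Origins of the tools.** Thin ellipsoids are finitely generated $2$-compact sets in the sense of Sinha and Karn [18]. Holomorphic maps on $p$-compact sets were studied qualitatively in [2]. The functional $\pi_2$ below is a $2$-summing norm, and Lemma 2.2(iii) is a form of its tensor multiplicativity [11]. Random polynomials with small supremum go back to Salem, Zygmund and Kahane [12]. The use of high tensor powers, and the link between Hilbert space images and $2$-summing approximation in Appendix A, are familiar from Pietsch's work [15]. Our estimator uses a leave-one-out device of the kind introduced by Forster and Warmuth [8].

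### 1.3 Notation

Euclidean norms are written $|\cdot|$, coordinate vectors $e_i$, and decreasingly ordered eigenvalues $\lambda_j$. A contraction is a linear map of norm at most one. For $f\in\mathcal X^*$, put $|f|_K=\sup_K|f|$. The complexification carries a complex norm with $\max\{\|x\|,\|y\|\}\le\|x+iy\|\le\|x\|+\|y\|$. Constants $c,C>0$ may change from line to line and never depend on $n,N,M$. We read $2\kappa/(2\kappa+1)$ as $1$ when $\kappa=\infty$.

We use the following **minimax theorem** [7]. If $\mathcal A$ is compact and convex, $\mathcal B$ is convex, and $\varphi$ is affine in each variable and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal B}\varphi=\sup_{\mathcal B}\min_{\mathcal A}\varphi$.

## 2. A Class of Holomorphic Maps on Banach Spaces

### 2.1 Definition of $\mathcal H^t$

Fix an orthonormal basis $(\phi_j)_{j\ge1}$ of $\mathcal Y$.

**Definition 2.1.** For $L,t\in(0,\infty)$, the class $\mathcal H^t(\mathcal O,L)$ consists of the holomorphic maps $G:\mathcal O\to\mathcal Y_{\mathbb C}$ with $G(\mathcal O\cap\mathcal X)\subset\mathcal Y$ and
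$$
\sup_{z\in\mathcal O}\ \sum_{j\ge1}j^{2t}|\langle G(z),\phi_j\rangle|^2\le L^2 .
$$
The value $t=\infty$ denotes the scalar case $\mathcal Y=\mathbb R$, with $\sup_{\mathcal O}|G|\le L$.

We also need the class $\mathcal U$ of holomorphic maps $F:\mathcal O\to\ell^2_{\mathbb C}$ that are real on real points and bounded by one.

### 2.2 Approximation Rates

For a subset $\mathcal S$ of a Hilbert space and real $M>0$, let
$$
\Delta_M(\mathcal S)^2=\sup_{k\ge1}\ \sup_{y_1,\dots,y_k\in\mathcal S}\ \min_{\dim U\le M}\frac1k\sum_{i=1}^k\operatorname{dist}(y_i,U)^2 .
$$
Adding subspaces gives, for absolutely convergent sums of sets and for finite unions,
$$
\Delta_{\sum M_j}\Big(\sum_j\mathcal S_j\Big)\le\sum_j\Delta_{M_j}(\mathcal S_j),\qquad
\Delta_{JM}\Big(\bigcup_{j=1}^J\mathcal S_j\Big)\le\max_j\Delta_M(\mathcal S_j).\tag{2.1}
$$
For a subset $\mathcal C$ of a Banach space, let
$$
\pi_2(\mathcal C)=\sup\Big(\sum_{i=1}^k\langle qx_i,e_i\rangle^2\Big)^{1/2},
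$$
where the supremum runs over all $k$, all contractions $q$ into Euclidean $\mathbb R^k$, and all $x_i\in\mathcal C$. This functional is homogeneous, subadditive under sums of sets, and at least $\sup_{\mathcal C}\|x\|$.

**Lemma 2.2.**

(i) *A thin ellipsoid satisfies $\pi_2(\mathcal E)\le1$.*

(ii) *If $V$ is a finite-dimensional subspace, both $\varepsilon B\cap(V+\mathcal C)$ and $V\cap(\varepsilon B+\mathcal C)$ have $\pi_2$ at most $\varepsilon\sqrt{\dim V}+\pi_2(\mathcal C)$.*

(iii) *If $A$ is bounded and $m$-linear, then $\pi_2(A(\mathcal C_1,\dots,\mathcal C_m))\le\|A\|\prod_l\pi_2(\mathcal C_l)$.*

(iv) *In a Hilbert space, $\Delta_M(\mathcal C)\le\pi_2(\mathcal C)/\sqrt M$.*

*Proof.* (i) By Cauchy–Schwarz, $\sum_i\langle qx_i,e_i\rangle^2\le\sum_{i,j}\langle qz_j,e_i\rangle^2\le1$.

(ii) Let $P$ be the orthogonal projection onto $qV$. If $x=v+c\in\varepsilon B$, then
$$
\langle qx,e_i\rangle=\langle qx,Pe_i\rangle+\langle(I-P)qc,e_i\rangle .
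$$
If $x=\varepsilon b+c\in V$, then $\langle qx,e_i\rangle=\varepsilon\langle qb,Pe_i\rangle+\langle Pqc,e_i\rangle$. The claim follows because $\sum_i|Pe_i|^2\le\dim V$, and $Pq$ and $(I-P)q$ are contractions.

(iii) By homogeneity, arbitrary functionals $f_i$ and points $x_i\in\mathcal C$ satisfy
$$
\sum_if_i(x_i)^2\le\pi_2(\mathcal C)^2\sup_{z\in B}\sum_if_i(z)^2.
$$
Apply this to each argument of $\sum_i\langle qA(x_{i1},\dots,x_{im}),e_i\rangle^2$ in turn. The result is at most $\prod_l\pi_2(\mathcal C_l)^2\sup_{z_l\in B}|qA(z_1,\dots,z_m)|^2$.

(iv) Define $Y$ on $\mathbb R^k$ by $Ye_i=y_i/\sqrt k$, and let $s_j$ be its singular values. Polar decomposition gives a contraction $q$ with $\sum_js_j=\operatorname{tr}(qY)\le\pi_2(\mathcal C)$. Hence $s_j\le\pi_2(\mathcal C)/M$ for $j>M$, and $\sum_{j>M}s_j^2\le\pi_2(\mathcal C)^2/M$. ∎

Fix $a>0$. For $N\ge1$, call $\mathcal C$ an *$(N,\varepsilon)$-block* if $\pi_2(\mathcal C)\le\varepsilon\sqrt N$ and
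$$
\mathcal C\subset\varepsilon B\quad\text{in case }a\le\tfrac12,\qquad\dim\operatorname{span}\mathcal C\le N\quad\text{in case }a>\tfrac12 .
$$
Its *cost* is $\varepsilon N^a$. In both cases the cost bounds the norm of every element.

By Lemma 2.2(iii), the image of $(N_l,\varepsilon_l)$-blocks under a multilinear map $A$ is a $(\prod N_l,\|A\|\prod\varepsilon_l)$-block. Moreover, a block in a Hilbert space satisfies
$$
\Delta_M(\mathcal C)\le\varepsilon N^aM^{-a},\qquad M>0.\tag{2.2}
$$
For $a\le1/2$, this follows from Lemma 2.2(iv) if $M\ge N$, and from the norm bound otherwise. For $a>1/2$, it follows from Lemma 2.2(iv) if $M\le N$, and the left side vanishes otherwise.

**Lemma 2.3.** *Let $\mathcal C_0,\mathcal C_1,\dots\subset\mathcal X$ be blocks whose costs $c_k$ satisfy*
$$
\sum_{k\ge0}(k+2)^{2a}c_k\le\frac{\rho}{2^{a+2}e}.\tag{2.3}
$$
*Let $\mathcal S\subset x_0+\sum_k\mathcal C_k$ with $x_0\in\mathcal X$, and let $\mathcal O$ contain the $\rho$-neighbourhood of $\mathcal S$. Then $\Delta_M(F(\mathcal S))\le2^{a+1}M^{-a}$ for all $F\in\mathcal U$ and $M>0$.*

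*Proof.* We may assume $\mathcal S\ne\emptyset$. Its points are within $\rho/(4e)$ of $x_0$, so $\mathcal O$ contains the ball of radius $\rho/2$ about $x_0$. Cauchy's estimate and the polarization constant $m^m/m!\le e^m$ give
$$
F(x_0+h)=\sum_{m\ge0}A_m(h,\dots,h),\qquad\|A_m\|\le(2e/\rho)^m .
$$
Thus $F(\mathcal S)$ lies in the absolutely convergent sum of the sets $A_m(\mathcal C_{k_1},\dots,\mathcal C_{k_m})$, taken over all words $(k_1,\dots,k_m)$. The empty word contributes the $(1,1)$-block $\{F(x_0)\}$.

Put $p_k=1/(2(k+1)(k+2))$, so that $\sum_kp_k=1/2$. Assign to each word the dimension $\frac M2\prod_lp_{k_l}$. These numbers sum to $M$. By (2.1) and (2.2),
$$
\Delta_M(F(\mathcal S))\le\Big(\frac2M\Big)^a\sum_{m\ge0}\Big(\frac{2e}\rho\sum_kc_kp_k^{-a}\Big)^m .
$$
By (2.3), the ratio of this geometric series is at most $1/2$. ∎

**Theorem 2.4.** *Let $K\subset\mathcal O\cap\mathcal X$ be compact and $0<a<r(K)$. Then $\sup_{F\in\mathcal U}\Delta_M(F(K))\le CM^{-a}$ for all $M>0$.*

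*Proof.* Choose $\rho$ such that $\mathcal O$ contains the $\rho$-neighbourhood of $K$, and fix $a'\in(a,r(K))$. For $\varepsilon_k=C2^{-ka'}$, there are subspaces $V_k$ of dimension at most $2^k$ and thin ellipsoids $\mathcal E_k$ such that each $x\in K$ can be written as
$$
x=v_k+\varepsilon_kb_k+g_k,\qquad v_k\in V_k,\quad b_k\in B,\quad g_k\in\mathcal G_k:=\varepsilon_k2^{k/2}\mathcal E_k .
$$
Put $y_k(x)=v_k+g_k$ if $a\le1/2$, and $y_k(x)=v_k$ if $a>1/2$. In both cases $y_k(x)\to x$ uniformly on $K$. The increments $y_k-y_{k-1}$ lie respectively in
$$
2\varepsilon_{k-1}B\cap(V_k+V_{k-1}+\mathcal G_k+\mathcal G_{k-1})
\quad\text{or}\quad
(V_k+V_{k-1})\cap(2\varepsilon_{k-1}B+\mathcal G_k+\mathcal G_{k-1}).
$$
By Lemma 2.2(i) and (ii), these sets are $(2^{k+1},C2^{-ka'})$-blocks. Their costs are at most $C2^{-k(a'-a)}$.

For $j\ge1$, let $\mathcal C_j$ be the block at level $k_0+j$. If $k_0$ is large, these blocks use at most half of the budget in (2.3). The set $y_{k_0}(K)$ is bounded and lies in a finite-dimensional space $V\ne\{0\}$. Cover it by finitely many translates of the $(\dim V,\eta)$-block $\mathcal C_0=\eta B\cap V$, where $\eta$ is so small that (2.3) holds. Apply Lemma 2.3 to the corresponding pieces of $K$ and combine them by (2.1). ∎

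## 3. Widths and Random Polynomials

We now turn a large width into a large family of bounded polynomials. Throughout this section, $K$ is convex and compact, Assumption 1.1 holds, and $r(K)<r'<\infty$.

The sequence $a_k=2^{kr'}w_{2^k}(K)$ is unbounded. Call $N=2^k$ *critical* if $a_{k+1}>a_j$ for all $j\le k$. There are infinitely many critical integers.

**Lemma 3.1.** *There are constants $C,\nu$ with the following property. For every large critical $N$, with $\varepsilon=N^{-r'}$, there is a finitely valued random functional $f\in\mathcal X^*$ such that*
$$
\|f\|\le1,\qquad|f|_K=\varepsilon,\qquad\sup_{z\in B}\mathbb Ef(z)^2\le\frac CN,\qquad\sup_{x\in K}\mathbb Ef(x)^2\le\frac{C\varepsilon^2}N,\tag{3.1}
$$
*and whose values span a space of dimension at most $N^\nu$.*

*Proof.* Put $\delta=w_{2N}(K)/2$ and $\theta=2^{r'+1}$. By criticality, $w_N(K)<\theta\delta$, and $\varepsilon/\delta\to0$ as $N\to\infty$. Fix an inclusion
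$$
K\subset V+\theta\delta(B+\sqrt N\,\mathcal E),\qquad\dim V\le N,
$$
and write $Zu=\sum_ju_jz_j$, where the $z_j$ generate $\mathcal E$.

*Step 1: separation.* Let $\mu$ and $\mu'$ be finitely supported probability measures on $B$ and $K$, respectively. Write each atom of $\mu'$ as
$$
x=v(x)+\theta\delta\big(b(x)+\sqrt N\,Zu(x)\big),\qquad v(x)\in V,\quad b(x)\in B,\quad|u(x)|\le1.
$$
The matrix $\int uu^\top d\mu'$ has trace at most one. Let $Q$ project onto its leading $N$ eigenvectors. The remaining eigenvalues are at most $1/N$.

Set $V'=V+Z(\operatorname{ran}Q)$. Let $\mathcal E'$ be the thin ellipsoid generated by the vectors $\sqrt{\mu(z)/3}\,z$, $\sqrt{\mu'(x)/3}\,b(x)$ and $z_j/\sqrt3$. Then
$$
3|f|_{\mathcal E'}^2=\int f^2d\mu+\int f(b(x))^2d\mu'+|Z^*f|^2,\qquad f\in\mathcal X^*.
$$
Since $\dim V'\le2N$ and $\delta<w_{2N}(K)$, the convex set $V'+\delta(B+\sqrt{2N}\,\mathcal E')$ misses a point of $K$. It has nonempty interior, so the Hahn–Banach theorem gives $f$ with
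$$
f|_{V'}=0,\qquad\|f\|+\sqrt{2N}\,|f|_{\mathcal E'}=1,\qquad|f|_K\ge\delta .
$$
On the atoms of $\mu'$ we have $f(x)=\theta\delta\big(f(b(x))+\sqrt N\langle Z^*f,(I-Q)u(x)\rangle\big)$. Therefore
$$
\int f^2d\mu'\le2\theta^2\delta^2\Big(\int f(b(x))^2d\mu'+|Z^*f|^2\Big),
$$
and so
$$
\int f^2d\mu+(2\theta\delta)^{-2}\int f^2d\mu'\le3|f|^2_{\mathcal E'}\le\frac2N.\tag{3.2}
$$

*Step 2: randomization.* Since $K$ is compact, restriction to $K$ is continuous from the weak\* dual ball into $C(K)$. Hence $\mathcal F=\{f:\|f\|\le1,\ |f|_K\ge\delta\}$ is weak\* compact.

Put $\mathcal T=B\cup(2\theta\delta)^{-1}K$. By (3.2), every finitely supported probability measure on $\mathcal T$ admits an $f\in\mathcal F$ whose mean square is at most $2/N$. The minimax theorem gives a Radon probability measure on $\mathcal F$ under which $\mathbb Ef(z)^2\le2/N$ for all $z\in\mathcal T$.

Partition $\mathcal F$ into finitely many Borel sets of $|\cdot|_K$-diameter at most $\delta/2$, and replace $f$ by the weak\* barycentre of its cell. By Jensen's inequality, the resulting finitely valued $f^0$ satisfies
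$$
\|f^0\|\le1,\qquad|f^0|_K\ge\frac\delta2,\qquad\sup_{B}\mathbb E(f^0)^2\le\frac2N,\qquad\sup_K\mathbb E(f^0)^2\le\frac{8\theta^2\delta^2}N .
$$

*Step 3: dimension reduction under (D).* Choose $T=T_D$, with $D\le N^\nu$, such that $\sup_K\|x-Tx\|\le\varepsilon/N$. For large $N$, the functional $f^1=f^0\circ T$ satisfies the last four bounds with different constants. Since $\varepsilon/\delta\to0$, the functional $f=\varepsilon f^1/|f^1|_K$ satisfies (3.1). Its values lie in the range of $T^*$.

*Step 4: dimension reduction under (T).* The functional $f=\varepsilon f^0/|f^0|_K$ satisfies (3.1) for large $N$. The dual of a space of nontrivial type again has some type $p>1$ [6, Chapter 13]. Let $f_1,\dots,f_D$ be independent copies of $f$, and let $\omega_i$ be independent random signs. Symmetrization and the contraction inequality [13, Theorem 4.12] give
$$
\mathbb E\sup_{z\in B}\Big|\frac1D\sum_if_i(z)^2-\mathbb Ef(z)^2\Big|\le C\,\mathbb E\Big\|\frac1D\sum_i\omega_if_i\Big\|\le CD^{-(1-1/p)} .
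$$
For $D=N^\nu$ with a large fixed integer $\nu$, some realization makes the supremum at most $\varepsilon^2/N$. As $K$ is bounded, the uniform distribution on this realization satisfies (3.1). ∎

We record two elementary facts.

**Nets.** The unit ball of a $D$-dimensional normed space contains a $1/(2m)$-net of at most $(1+4m)^D$ points. The norm of an $m$-linear map is at most twice its maximum over $m$-tuples from this net.

**Counting.** If $s_1,\dots,s_M\ge0$ satisfy $\sum s_i\ge T$ and $\sum s_i^2\le T'$, then at least $T^2/(4T')$ of them are at least $T/(2M)$. Indeed, those terms sum to at least $T/2$, and Cauchy–Schwarz applies.

**Proposition 3.2.** *Fix $m\ge1$. For every large critical $N$, with $M=N^m$ and $\varepsilon=N^{-r'}$, there are*

- *a normed space $E$ of dimension at most $N^\nu$ and a contraction $q:\mathcal X\to E$,*
- *an $m$-linear map $P:E^m\to\mathbb R^M$ with $\|P\|^2\le CN^\nu$,*
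- *points $y_1,\dots,y_M\in K$,*

*such that the matrix $\Pi_{ij}=P_i(qy_j,\dots,qy_j)$ has at least $cM$ singular values of size at least $c\varepsilon^m$. The constants $c,C$ may depend on $m$, but $\nu$ does not.*

*Proof.* Take $f$ from Lemma 3.1. After changing signs, attach to each value of $f$ a point $x\in K$ with $f(x)=\varepsilon$. Let $q:\mathcal X\to E$ be the quotient by the common kernel of these values. The first and third bounds in (3.1) pass to $E$.

Draw independent copies $(f_{il},x_{il})$ for $i\le M$ and $l\le m$. Set
$$
P_i(z_1,\dots,z_m)=\prod_{l=1}^mf_{il}(z_l),\qquad y_i=\frac1m\sum_{l=1}^mx_{il}\in K .
$$

*The diagonal.* By independence and (3.1),
$$
\mathbb E\sum_{l\ne l'}|f_{il}(x_{il'})|\le m^2\varepsilon\sqrt{C/N}.
$$
For large $N$, this sum is at most $\varepsilon/2$ with probability at least $1/2$. In that case $\Pi_{ii}\ge(\varepsilon/2m)^m$. Also $|\Pi_{ii}|\le\varepsilon^m$ always. With $c_1=(2m)^{-m}/4$, it follows that
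$$
\mathbb P\Big(\sum_i|\Pi_{ii}|\ge c_1M\varepsilon^m\Big)\ge c_1 .
$$

*The Hilbert–Schmidt norm.* For $i\ne j$, the point $y_j\in K$ is independent of $f_{i1},\dots,f_{im}$. Thus $\mathbb E\Pi_{ij}^2\le(C\varepsilon^2/N)^m$. By Markov's inequality, $\|\Pi\|_{\rm HS}^2\le CM\varepsilon^{2m}$ outside an event of probability $c_1/3$.

*The norm of $P$.* For fixed $z_1,\dots,z_m$ in the unit ball of $E$, the number $|P(z_1,\dots,z_m)|^2$ is a sum of independent $[0,1]$-valued variables with total mean at most $C^m$. Its exponential therefore has mean at most $\exp((e-1)C^m)$. A union bound over $m$-tuples from the net gives $\|P\|^2\le CN^\nu$ outside an event of probability $c_1/3$.

Some realization has all three properties. The singular values of $\Pi$ sum to at least $\sum_i|\Pi_{ii}|$, so the counting fact completes the proof. ∎

## 4. Information-Theoretic Lower Bounds

**Lemma 4.1.** *Let $E$ be a normed space of dimension at most $D$, let $q:\mathcal X\to E$ be bounded and linear, and let $P$ be an $m$-linear map from $E^m$ to a Euclidean space with $\|P\|\le1$. Let $\chi:\mathcal O\to\mathbb C$ be holomorphic and real on real points, with*
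$$
|\chi(x+iy)|\,(\|qx\|+\|qy\|)^m\le b\qquad\text{for }x+iy\in\mathcal O.
$$
*Put $\Phi(x)=\chi(x)P(qx,\dots,qx)$. If $\int\Phi\Phi^\top d\gamma$ has $M$ eigenvalues of size at least $\lambda>0$, then*
$$
R_n(\gamma)\ge cM\min\{\lambda/D,\ 1/n\},
$$
*where $c$ depends only on $m,b,L,\sigma$.*

*Proof.* After composing $P$ with a contraction, we may assume that $\Phi$ takes values in $\mathbb R^M$ and $\int\Phi\Phi^\top d\gamma=\lambda I$.

Let $\omega$ be uniform on $\{-1,1\}^M$. By Hoeffding's inequality and a union bound over the net, the form $\langle\omega,P\rangle$ has norm at most $C_m\sqrt D$ on a set $\Omega_0$ of probability at least $7/8$. Define
$$
G_\omega=\tau\langle\omega,\Phi\rangle\phi_1,\qquad\tau^2=\min\Big\{\frac{L^2}{C_m^2b^2D},\ \frac{\sigma^2}{4n\lambda}\Big\}.
$$
Then $G_\omega\in\mathcal H^t(\mathcal O,L)$ for $\omega\in\Omega_0$.

We follow Assouad's argument [19, Chapter 2]. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence of their observation laws is $2n\tau^2\lambda/\sigma^2\le1/2$. Their total variation distance is therefore at most $1/2$.

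Given $\widehat G$, estimate $\omega_i$ by the sign of $\langle\widehat G,\Phi_i\phi_1\rangle_{L^2(\gamma,\mathcal Y)}$. Averaged over $\omega$, the expected number of wrong signs is at least $M/4$. The complement of $\Omega_0$ contributes at most $M/8$. Hence some $\omega\in\Omega_0$ has at least $M/8$ expected errors. By orthogonality, each error contributes at least $\tau^2\lambda$ to the loss. ∎

**Proof of the lower bound in Theorem 1.2.** Constant operators give a Gaussian sequence model over a Sobolev ellipsoid. Its minimax risk is of order $n^{-2t/(2t+1)}$ [19, Chapter 3], and of order $1/n$ in the scalar case. This proves the claim if $t\le r(K)$.

Otherwise, fix $r'>r(K)$ and $m\ge1$. Let $\gamma$ be the empirical measure of the points in Proposition 3.2. Apply Lemma 4.1 to $P/\|P\|$, with $\chi=1$, $D=N^\nu$ and $\lambda=c\varepsilon^{2m}N^{-m-\nu}$. This gives
$$
R_n(K)\ge c\min\{N^{-2r'm-2\nu},\ N^m/n\}\tag{4.1}
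$$
for all large critical $N$. Taking $n=\lceil N^{m(2r'+1)}\rceil$ shows that
$$
\operatorname{ex}(R_n(K))\le\frac{2r'+2\nu/m}{2r'+1}.
$$
Let $m\to\infty$, and then $r'\downarrow r(K)$.

If $w_N(K)=N^{-r+o(1)}$, then $\log_2a_k=k(r'-r+o(1))$. The logarithms of consecutive critical integers thus have ratio tending to one. Since $R_n(K)$ is nonincreasing in $n$, the bound extends to all $n$ with an $o(1)$ loss in the exponent. ∎

## 5. Upper Bounds for a Linear Estimator

For $x_0,\dots,x_n\in\mathcal O\cap\mathcal X$ and $F\in\mathcal U$, let $\Gamma_F$ be the matrix with entries $\langle F(x_k),F(x_l)\rangle/(n+1)$. For $\eta>0$, let $S_\eta(x_0,\dots,x_n)$ minimize
$$
\Psi_\eta(S)=\sup_{F\in\mathcal U}\operatorname{tr}\big(\Gamma_F(I-S)\big)+\frac{\eta}{n+1}\operatorname{tr}S^2
$$
over symmetric matrices with $0\preceq S\preceq I$.

The minimizer is unique by strict convexity, and hence equivariant under permutations of the points. By Cauchy's estimate, $\mathcal U$ is locally equi-Lipschitz. The objective is therefore jointly continuous, and the minimizer depends continuously on the points.

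Split the output coordinates into the levels $\{j:2^i\le j<2^{i+1}\}$, $i\ge0$, and denote restriction to a level by the superscript $(i)$. Put $b_i=L2^{-it}$ and $\eta_i=1+\sigma^22^i/b_i^2$. In the scalar case there is only level $0$, with $b_0=L$. Define
$$
\widehat G_n^{(i)}(x)=\sum_{k=1}^n\big[S_{\eta_i}(x,X_1,\dots,X_n)\big]_{0k}\,Y_k^{(i)}\tag{5.1}
$$
for $2^i\le n$, and set the other levels to zero.

**Theorem 5.1.** *Let $\gamma$ be concentrated on a separable subset of $\mathcal O\cap\mathcal X$, and let $n\ge2$. Suppose that a Borel set $\mathcal S\subset\mathcal O\cap\mathcal X$ satisfies $\gamma(\mathcal S)\ge1-n^{-2}$ and $\sup_{F\in\mathcal U}\Delta_M(F(\mathcal S))\le\Lambda M^{-a}$ for all $M\ge1$, where $\Lambda\ge1$ and $a>0$. With $\beta=\min\{a,t\}$,*
$$
\sup_{G_0\in\mathcal H^t(\mathcal O,L)}\mathbb E\|\widehat G_n-G_0\|^2_{L^2(\gamma,\mathcal Y)}\le C\Lambda^2\,n^{-2\beta/(2\beta+1)}\log n,
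$$
*where $C$ depends only on $a,t,L,\sigma$.*

*Proof.* Add an independent observation $(X_0,Y_0)$ and fix a level with $2^i\le n$. Write $S=S_{\eta_i}(X_0,\dots,X_n)$, and let $S_d$ be its diagonal part. Let $\mathbf G$ and $\mathbf W$ be the $(n+1)\times2^i$ matrices of signals and noises.

By equivariance, the leave-one-out errors at the $n+1$ points are the rows of
$$
(S-I)\mathbf G-S_d\mathbf G+\sigma(S-S_d)\mathbf W,
$$
and these rows are identically distributed. We have $G_0^{(i)}/b_i\in\mathcal U$ and $(I-S)^2\preceq I-S$. Hence
$$
\mathbb E\|\widehat G_n^{(i)}-G_0^{(i)}\|^2_{L^2(\gamma)}
\le\frac{\mathbb E\big[2\|(I-S)\mathbf G\|_{\rm HS}^2+(2b_i^2+\sigma^22^i)\operatorname{tr}S^2\big]}{n+1}
\le2b_i^2\,\mathbb E\min\Psi_{\eta_i}.\tag{5.2}
$$

Always $\min\Psi_\eta\le\Psi_\eta(0)\le1$. The set $\{\Gamma_F:F\in\mathcal U\}$ is convex, because $\sqrt p\,F\oplus\sqrt{1-p}\,F'$ belongs to $\mathcal U$ for $0\le p\le1$. For integer $M$, the minimax theorem gives
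$$
\min_{0\preceq S\preceq I,\ \operatorname{tr}S\le M}\ \sup_F\operatorname{tr}\big(\Gamma_F(I-S)\big)=\sup_F\sum_{j>M}\lambda_j(\Gamma_F).
$$
The right side is at most $\Lambda^2M^{-2a}$ when all points lie in $\mathcal S$. This event fails with probability at most $2/n$. As $\operatorname{tr}S^2\le\operatorname{tr}S$, we obtain
$$
\mathbb E\min\Psi_\eta\le\Lambda^2M^{-2a}+\frac{\eta M+2}n .
$$

Let $N=n^{1/(2\beta+1)}$. For $2^i\le N$, take $M=\lfloor N2^{-i}\rfloor$. Then (5.2) is at most
$$
C\big(\Lambda^22^{-2it}(N2^{-i})^{-2a}+N/n\big)\le C\Lambda^2N^{-2\beta}.
$$
There are $O(\log n)$ such levels. The remaining levels contribute at most $\sum_{2^i>N}2b_i^2\le CN^{-2\beta}$. ∎

**Proof of the upper bound in Theorem 1.2.** For $0<a<r(K)$, Theorem 2.4 allows $\mathcal S=K$, with $\Lambda$ independent of $n$ and $\gamma$. Let $a\uparrow r(K)$. If $r(K)=0$, only boundedness of the risk is needed, and this follows from (5.2). ∎

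This half of the theorem uses neither convexity of $K$ nor Assumption 1.1.

## 6. Application to Smoothness Classes and Elliptic PDEs

**Proposition 6.1.** *Let $1\le p<\infty$, $1\le u\le\infty$ and $s>(1/p-1/u)_+$. Put $\bar p=\max\{p,2\}$ and $\bar u=\max\{u,2\}$. The set $K=\{x:\|(j^sx_j)_j\|_{\ell^u}\le1\}\subset\ell^p$ satisfies (D), and $w_N(K)=N^{-r+o(1)}$ with*
$$
r=\min\Big\{s+\frac1{\bar u}-\frac1{\bar p},\quad\frac{s\bar p}2,\quad\frac{s+1/u-1/p}{1+2/\bar p-2/p}\Big\}.\tag{6.1}
$$
*The last term is omitted when $p=1$.*

*Proof.* Coordinate projections give (D), by Hölder's inequality.

*Upper bound.* On any $M$ coordinates, the Euclidean ball of radius $M^{-1/\bar p}$ is a thin ellipsoid $\mathcal E_M$. It is generated by the vectors $M^{-1/2}e_j$ if $p\le2$, and by the vectors $2^{-M/2}M^{-1/p}\omega$, $\omega\in\{-1,1\}^M$, if $p>2$.

Fix $0<a<r$ and put $\lambda=\min\{2a,1\}$. Let $N\le M$ be powers of two. Order the coordinates $M\le j<2M$ of $x\in K$ by decreasing modulus, and group the ranks $k,\dots,2k-1$ for dyadic $k\le M$. Each group lies in both of the sets
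$$
M^{-s}k^{1/p-1/u}B\qquad\text{and}\qquad\big(M^{1/\bar p-s}k^{1/2-1/u}N^{-1/2}\big)\sqrt N\,\mathcal E_M .
$$
The smaller prefactor is bounded by the geometric mean with weights $1-\lambda$ and $\lambda$. It is therefore at most $N^{-\lambda/2}M^{-\eta}$, where
$$
\eta=s-\frac\lambda{\bar p}-\Big(\frac{1-\lambda}p+\frac\lambda2-\frac1u\Big)_+ .
$$
If $a\le1/2$, the last two terms of (6.1) give $\eta>0$; for $p=1$ we also use $s>1-1/u$. If $a>1/2$, the first term gives $\eta>a-1/2$.

Place the coordinates $j<N$ in $V$, absorb a sufficiently remote tail in $N^{-a}B$, and sum over the other groups. A finite convex combination $\sum t_i\mathcal E_i$ lies in a thin ellipsoid: multiply the generators of $\mathcal E_i$ by $\sqrt{t_i}$ and take their union. We conclude that $w_N(K)\le CN^{-a}$.

*First lower bound.* For a contraction $q$ into Hilbert space, $q\mathcal E$ is an ellipsoid whose squared semiaxes sum to at most one. Adding its $N$ longest axes to $qV$ shows that $d_{2N}(qK)\le2w_N(K)$.

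Take $M=4N$ and $qx=M^{1/\bar p-1/2}(x_1,\dots,x_M)$. The set $K$ contains the two isotropic families $\{M^{-s}e_j\}_{j\le M}$ and $\{M^{-s-1/u}\omega\}_\omega$. A subspace of dimension $M/2$ captures at most half of the mean square of either family. Hence $w_N(K)\ge cN^{-(s+1/\bar u-1/\bar p)}$.

*The other lower bounds.* Suppose that $x_i\in B$ and functionals $f_i$ of norm at most one, $i\le k$, satisfy
$$
f_i(x_i)=1,\qquad\delta x_i\in K,\qquad\frac1k\sum_if_i(z)^2\le\frac{\|z\|^2}{N'}\quad\text{for all }z.
$$
If $w_N(K)<\delta/2$, there are $b_i\in B$ with $x_i-b_i/2\in\frac32B\cap(V+\frac12\sqrt N\,\mathcal E)$. By Lemma 2.2, this set has $\pi_2\le2\sqrt N$. Testing with the $f_i$ gives $\pi_2\ge\sqrt{N'}/2$. Thus $N'>16N$ implies $w_N(K)\ge\delta/2$.

The first $M$ coordinate vectors and coordinate functionals give $\delta=M^{-s}$ and $N'=M^{2/\bar p}$. The pairs $x_\omega=M^{-1/p}\omega$, $f_\omega=M^{1/p-1}\omega$ give $\delta=M^{-s-1/u+1/p}$ and $N'=M^{1+2/\bar p-2/p}$. Choosing the least $M$ with $N'>16N$ yields the remaining terms of (6.1). ∎

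**Comparison with Kolmogorov widths.** For $u\ge p$, the Kolmogorov width exponent of $K$ is $s+1/u-1/p$ [16, Chapter VI]. This is strictly smaller than (6.1) when $p<2\le u$.

Wavelet expansions identify the ball of $B^\alpha_{u,u}(\mathbb T^d)$ in $B^k_{p,p}(\mathbb T^d)$, up to equivalent norms, with the case $s=(\alpha-k)/d-1/u+1/p$. For example, the ball of $H^\alpha$ in $B^0_{p,p}$, with $\alpha>0$ and $1<p<2$, has Kolmogorov exponent $\alpha/d$, whereas
$$
r=\min\Big\{\frac\alpha d+\frac1p-\frac12,\ \frac{\alpha p}{2d(p-1)}\Big\}>\frac\alpha d .
$$

**Comparison with Hilbert space images.** Let $u=1$ and $p>2$. For any contraction $q:\ell^p\to\ell^2$, averaging over signs gives $\sum_jx_j^2|qe_j|^2\le\|x\|_p^2$. By duality, $\sum_j|qe_j|^{2p/(p-2)}\le1$. Hence $d_N(qK)\le N^{-(1/2-1/p)}$ for every $s>0$.

However, (6.1) gives $r=sp/2$ for $s\le1/p$, and this tends to zero with $s$. Linear images in Hilbert space can therefore miss the difficulty of the problem.

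**The uniform measure on a cube.** Let $(\psi_j)$ be a Riesz basis of a Hilbert space and let $s>1$. Let $\gamma$ be the law of $\sum_jy_jj^{-s}\psi_j$, with independent $y_j$ uniform on $[-1,1]$. Use either the Hilbert norm or the $\ell^1$-norm of the coefficients.

Discarding the first $N$ terms gives $h_N(\gamma)^2\le C\sum_{j>N}j^{-2s}$. A multiple of the coefficient map into $\ell^2$ gives the reverse inequality. For every open neighbourhood of the cube with bounded imaginary parts, Theorem 1.3 thus yields
$$
R_n(\gamma)=n^{-2\kappa/(2\kappa+1)+o(1)},\qquad\kappa=\min\{s-1/2,t\}.
$$
For the $\ell^1$-norm, this agrees with [10]. For the Hilbert norm, it settles the case left open there and shows that the exponent of [17] is optimal.

**Darcy flow.** Let $\alpha>\max\{1,d-1\}$ and $K=\{a:\|a\|_{H^\alpha(\mathbb T^d)}\le R,\ a\ge a_{\min}\}$, where $a_{\min}>0$. For a smooth source $f$ of mean zero, let $G_0(a)\in\mathcal Y=L^2(\mathbb T^d)$ be the mean-zero solution of $-\nabla\cdot(a\nabla v)=f$. We use the Fourier basis of $\mathcal Y$.

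Put $k=(\alpha-1)/2$ and $\mathcal X=B^k_{p,p}$, with $p$ large. Proposition 6.1 gives $r(K)\ge(\alpha+1)/(2d)$.

Choose a noninteger $k'\in(0,k-d/p)$, so that $\mathcal X\subset C^{k'}$. By Schauder theory, for each $a\in K$ the differential operator is an isomorphism between the mean-zero Hölder–Zygmund spaces $C^{k'+1}$ and $C^{k'-1}$. Inversion is holomorphic and $K$ is compact. Hence $G_0\in\mathcal H^t(\mathcal O,L)$ for every $t<(k'+1)/d$, with suitable $\mathcal O$ and $L$.

Given $\tau>0$, take $p$ large, $k'$ close to $k$, and $t$ close to $(k'+1)/d$. Uniformly over designs on $K$, the estimator (5.1) then satisfies
$$
\mathbb E\|\widehat G_n-G_0\|^2_{L^2(\gamma,\mathcal Y)}\le Cn^{-\frac{\alpha+1}{\alpha+1+d}+\tau}.
$$
For comparison, [17, Theorem 1.1] obtains the smaller exponent $(2\alpha+2-3d)/(2\alpha+2-d)$ for neural network estimators when $\alpha>3d/2+1$.

## 7. Conclusion and Further Directions

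Under Assumption 1.1, the minimax exponent for holomorphic operators on a convex compact set is determined by the linear covering problem (1.2). Multiplicativity of the $2$-summing norm gives the upper bound. Duality and polynomials of large degree show that it cannot be improved.

Three questions remain. First, we have not proved the lower bound of Theorem 1.2 when both (T) and (D) fail. Second, for a fixed sub-Gaussian design with $r(\gamma)\le1/2$, the lower bound on the risk in Appendix A remains valid, but we have not determined the exact exponent. Third, the estimator (5.1) involves a supremum over an infinite-dimensional class, and we make no claim about its computational cost.

## Appendix A. Proof of Theorem 1.3

After a real translation, we may assume that $\mathbb EX=0$.

### A.1 The Upper Bound

Fix $1/2<a<a'<r(\gamma)$. Let $H$ be the closure of $\mathcal X^*$ in $L^2(\gamma)$. Its elements satisfy the sub-Gaussian inequality, by Fatou's lemma.

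Define $J:H\to\mathcal X$ by $J\varphi=\mathbb E[\varphi(X)X]$. Then $f(J\varphi)=\langle f,\varphi\rangle_H$. For a contraction $q:\mathcal X\to\ell^2$, the trace-class operator $A_q=(qJ)^*qJ$ has the same nonzero eigenvalues as $\operatorname{Cov}(qX)$.

*Common projections.* The operators $A_q$ form a convex set, as direct sums show. The set $\{P:0\preceq P\preceq I,\ \operatorname{tr}P\le N\}$ is convex and compact in the weak operator topology. The minimax theorem provides an element $P$ with $\sup_q\operatorname{tr}(A_q(I-P))\le h_N(\gamma)^2$.

The spectral projection $Q=\mathbf 1_{[1/2,1]}(P)$ has rank at most $2N$ and satisfies $I-Q\preceq2(I-P)$. Adding the ranges obtained for $N=1,2,\dots,2^k$ gives increasing orthogonal projections $Q_k$ with
$$
\operatorname{rank}Q_k\le2^{k+2},\qquad\sup_q\|qJ(I-Q_k)\|_{\rm HS}\le C2^{-ka'}.\tag{A.1}
$$
As in Lemma 2.2(i), the image of the unit ball of $H$ under $J(Q_k-Q_{k-1})$ has $\pi_2\le C2^{-ka'}$.

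*Expansion of the input.* Define a random vector $\xi_k\in\operatorname{ran}Q_k$ by $\langle\xi_k,\varphi\rangle=\varphi(X)$ for $\varphi$ in this range. Then $\mathbb E|\xi_k|^2\le2^{k+2}$. Since $a'>1/2$, the series in
$$
X=J\xi_{k_0}+\sum_{k>k_0}J(Q_k-Q_{k-1})\xi_k\tag{A.2}
$$
converges absolutely almost surely, for any $k_0$.

To verify the equality in (A.2), apply $f\in\mathcal X^*$. The partial sums become $(Q_kf)(X)$, which converge to $f(X)$ in $L^2$ by (A.1). Countably many functionals separate the points of $\mathcal X$, so (A.2) holds almost surely.

*A set of large probability.* The sub-Gaussian tail bound and a $1/2$-net of each unit sphere show that, with probability at least $1-n^{-2}$,
$$
|\xi_k|\le C\sqrt{2^k+\log n}\qquad\text{for all }k\ge0 .
$$
Let $\mathcal S\subset\operatorname{supp}\gamma$ be the set on which these bounds and (A.2) hold.

Choose $\theta\in(0,1)$ such that $\zeta=a'-a-(1/\theta-1)/2>0$. Let $k_0$ be minimal with $2^{k_0}\ge(\log n)^\theta$. For $k>k_0$, we have $|\xi_k|\le C2^{k/(2\theta)}$ on $\mathcal S$. The $k$th term of (A.2) therefore lies in a block of dimension at most $2^{k+2}$ and cost at most $C2^{-k\zeta}$. For large $n$, these blocks use at most half of the budget in (2.3).

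The first term lies in a ball of radius $C\sqrt{\log n}$ in a space of dimension at most $D=2^{k_0+2}$. Cover this ball by balls of radius $cD^{-a}$. They are translates of a block of cost $c$, and their number can be taken at most $\exp(CD\log\log n)=n^{o(1)}$.

For small $c$, Lemma 2.3 and (2.1) verify the hypothesis of Theorem 5.1 with $\Lambda=n^{o(1)}$. Letting $a\uparrow r(\gamma)$ proves the upper bound.

### A.2 The Lower Bound

Constant operators account for the term $t$, as in Section 4. So let $r(\gamma)<r'<\infty$, and put $v_N=\sup_q\lambda_N(\operatorname{Cov}(qX))$. Since $h_N^2\le\sum_{j>N}v_j$, we have
$$
v_N>N^{-2r'-1}\tag{A.3}
$$
for infinitely many $N$.

If $h_N=N^{-r+o(1)}$ with $r>0$, then (A.3) holds for all large $N$. Indeed, $v_{2j}\le h_j^2/j$ implies $\sum_{j>N^{1+\eta}}v_j=o(h_N^2)$ for each $\eta>0$. Hence $N^{1+\eta}v_N\ge h_N^2/2$ for large $N$.

For $N$ satisfying (A.3), put $\varepsilon=N^{-r'}$. There is a contraction $q:\mathcal X\to\mathbb R^N$ with $qX=\varepsilon\xi/\sqrt N$, where $\xi$ is sub-Gaussian with identity covariance. Fix $m$ and define
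$$
\chi(z)=\exp\Big(-\sum_{j=1}^N(qz)_j^2\Big),\qquad\Phi(z)=\chi(z)\,(qz)^{\otimes m}.
$$
We have $|\chi(x+iy)|=\exp(|qy|^2-|qx|^2)$, and imaginary parts are bounded on $\mathcal O$. The growth condition of Lemma 4.1 therefore holds with $b$ independent of $N$.

The sub-Gaussian property gives $\mathbb E|\xi|^{2l}\le C_lN^l$ for each $l$. By the Paley–Zygmund and Markov inequalities, $\mathbb P(N/2\le|\xi|^2\le CN)\ge c$. Let $\Gamma=\int\Phi\Phi^\top d\gamma$, and let $\xi'$ be an independent copy of $\xi$. Then
$$
\operatorname{tr}\Gamma\ge c\varepsilon^{2m},\qquad
\operatorname{tr}\Gamma^2\le\Big(\frac{\varepsilon^2}N\Big)^{2m}\mathbb E\langle\xi,\xi'\rangle^{2m}\le C\varepsilon^{4m}N^{-m}.
$$
The matrix $\Gamma$ has size $N^m$. By the counting fact, at least $cN^m$ of its eigenvalues are at least $c\varepsilon^{2m}N^{-m}$. Lemma 4.1 with $D=N$ gives
$$
R_n(\gamma)\ge c\min\{N^{-2r'm-1},\ N^m/n\}.
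$$
We conclude as after (4.1), letting $m\to\infty$ and then $r'\downarrow r(\gamma)$. ∎
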